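\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Smooth functions that approximate everything by addition and composition do so at the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that finitely many $C^1$ functions of one variable, together with the identity, generate a dense class under addition and composition. We prove that the approximation is then automatically as fast as possible. Every function in a H\"older, Sobolev or Besov ball of smoothness $s$ on $[0,1]^n$ is within $\eps$ of an expression of length $O(\eps^{-n/s})$, which matches the entropy lower bound. Analytic functions require only polylogarithmic length. Constants, subtraction and scalar multiplication are not assumed to be available. The result also holds for piecewise $C^1$ functions, unless all of them are piecewise linear with integer slopes. In that exceptional case the approximation can be arbitrarily slow, and for functions with finitely many pieces it is optimal exactly when a Diophantine condition holds.
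\end{abstract}

\section{Introduction}

The solution of Hilbert's 13th problem by Arnold and Kolmogorov \cite{Arnold,Kolmogorov} showed that every continuous function on a cube can be assembled from univariate functions by addition and composition. Some of these univariate functions must change with the target. If approximation is enough, all of them can be fixed in advance. Ismailov \cite{Ismailov} proved that any continuous non-affine function, together with $1-t/2$, generates a dense class under these two operations. He also constructed a single function with this property, and obtained related results for Kolmogorov--Arnold networks in \cite{IsmailovKAN}. We call a finite family \emph{universal} if it generates a dense class.

Universality says nothing about the size of the approximating expressions. As in \cite{Ismailov}, the \emph{length} of an expression is the number of symbols $+$ and $\circ$ in it. The number of expressions grows at most exponentially with the length. The entropy estimates of Kolmogorov and Tikhomirov \cite{KT} therefore show that length of order $\eps^{-n/s}$ is needed to approximate, within $\eps$, all functions of $n$ variables in a ball of smoothness $s$.

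Upper bounds are known when arithmetic is built into the model. Gashkov \cite{Gashkov84,Gashkov86,Gashkov96} studied the complexity of classes of smooth functions for formulas and circuits over a number of particular bases; his work is the closest to ours. Beknazaryan \cite{Bek} and G\"unt\"urk and Li \cite{GL} obtained rates for neural networks with specific activations and weights from a fixed finite set. Large classes of activations are treated in \cite{GR,ZLZ,Kratsios}, where the weights are real numbers or have increasing precision. As far as we know, all such constructions rely on exact affine operations. The proofs in \cite{Ismailov} also rely on them, since $1-t/2$ generates all dyadic affine maps.

A general universal family has no such structure. It may produce $-t$, $t/2$ and the constants only approximately, and nothing is assumed about the cost of doing so. There is, however, a well-known setting in which density forces efficiency. The Solovay--Kitaev theorem \cite{Kitaev,DN} says that a finite symmetric set generating a dense subgroup of $SU(d)$ approximates every element by words of polylogarithmic length. The assumption of symmetry was removed in \cite{BG}. This suggests the following question.

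\begin{center}
\emph{If finitely many fixed functions approximate every continuous function by addition and composition, must they do so at the best possible rate?}
\end{center}

We prove that they must, provided that they are continuously differentiable and the identity function is available (Theorem~\ref{thm:main}). The bound $\eps^{-n/s}$ is attained with no logarithmic factor. It is attained for every $s$, although the generators need have only one derivative. The same theorem covers piecewise $C^1$ families, except those consisting of piecewise linear functions with integer slopes. For the latter, when the number of pieces is finite, we give a necessary and sufficient arithmetic condition (Theorem~\ref{thm:integer}). Finally, the identity can be omitted from a $C^1$ family whose members have no common critical point (Theorem~\ref{thm:noidentity}). This applies in particular to single generators.

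The main difficulty is that uniform density gives no control of derivatives. It therefore does not directly provide a map whose iteration reduces an error. We first show that the pairs (value, derivative) of the generated functions at a suitable point are dense in the plane. We then write every real number as a sum of two values of local contractions, and deduce that constants have approximations with small Lipschitz norm. From these we build, in turn, short expressions for constants, for $-t/2$, for $|t|$, and for tables of spline coefficients.

Section~\ref{sec:main} contains the main theorem and its proof. Section~\ref{sec:remarks} gives examples and comments. Section~\ref{sec:hyp} examines the two hypotheses concerning integer slopes and the identity.

\section{Approximation by superpositions of a universal family}\label{sec:main}

Let $G$ be a finite family of continuous functions on $\R$, called \emph{letters}. A univariate \emph{expression} is formed from letters by the operations $+$ and $\circ$. An expression in $n$ variables is formed from the terms $g(x_i)$, $g\in G$, by addition and by composition from the left with univariate expressions. In both cases the lengths satisfy
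\[
L(U+V)=L(U\circ V)=L(U)+L(V)+1,
\]
and letters have length zero. Let $\cS$ be the countable class of functions given by univariate expressions. Thus $G$ is universal if $\cS$ is dense in $C(K)$ for every compact $K\subset\R$.

We write $\iota(t)=t$, and denote the $k$th iterate of $f$ by $f^{\circ k}$. A continuous function is \emph{piecewise $C^1$} if every compact interval splits into finitely many closed intervals on which it is $C^1$. All approximations are uniform.

By a \emph{ball of smoothness $s$} we mean a ball centered at zero in one of the spaces $C^s$, $W^s_p$ or $B^s_{p,q}$ on $[0,1]^n$. Here $1\le p,q\le\infty$ and $s>n/p$, with $p=\infty$ for $C^s$. For such a ball $\mathcal F$, let $L_G(\mathcal F,\eps)$ be the least $L$ such that every $f\in\mathcal F$ is within $\eps$ of an expression of length at most $L$. We call $G$ \emph{optimal} if, for all $n$ and $s$ and every such ball, there are constants $c,C>0$ with
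\begin{equation}\label{eq:optimal}
c\,\eps^{-n/s}\le L_G(\mathcal F,\eps)\le C\,\eps^{-n/s}
\end{equation}
for all small $\eps>0$.

\begin{theorem}\label{thm:main}
Let $G$ be a universal family of piecewise $C^1$ functions that contains $\iota$. Suppose that some member of $G$ has a non-integer derivative at some point. Then $G$ is optimal. Moreover, every real analytic function on $[0,1]^n$ is within $\eps$ of an expression of length $O(\log^\beta(1/\eps))$, where $\beta$ depends only on $n$.
\end{theorem}

If $G\subset C^1(\R)$, the assumption on the derivative holds automatically. Indeed, some letter is non-affine, and its derivative takes all values in an interval.

The proof is divided into three parts.

\subsection*{The constants}

The identity function is not needed in this part.

\begin{theorem}\label{thm:constants}
Let $G$ be a universal family of piecewise $C^1$ functions, one of which has a non-integer derivative at some point.
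\begin{enumerate}
\item[(i)] There is a point $x_0\in(0,1)$ such that each $U\in\cS$ is $C^1$ near $x_0$, and the pairs $(U(x_0),U'(x_0))$, $U\in\cS$, are dense in $\R^2$.
\item[(ii)] For each $R\ge1$, every constant $c\in[-R,R]$ can be approximated on $[-R,R]$ within $2^{-k}$ by an expression of length $O(k)$, uniformly in $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a point \emph{regular} for $U$ if $U$ is $C^1$ near it. On a compact interval, each $U\in\cS$ is Lipschitz, and there are finitely many $P_i\in C^1(\R)$ such that the closed sets $\{U=P_i\}$ cover the interval. This is true for letters and is preserved by both operations. The interiors of these sets have dense union, so the regular points form a dense open set. If $U$ is differentiable at $x$, then $x$ lies in the closure of one of these interiors, and $U'(x)=P_i'(x)$ for the corresponding $i$. Consequently, if a difference quotient of $U$ on $[0,1]$ exceeds $M$, then $U'>M$ on an open subinterval of regular points. The same holds for the reverse inequality.

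\medskip
\emph{Step 1. Choice of $x_0$.}
Choose $V_+,V_-\in\cS$ within $1/2$ of the constants $1$ and $-1$ on $[0,1]$. Let $A$ bound their Lipschitz constants there, and fix $M>2A$. By universality and the preceding observation, there is $F\in\cS$ with $|F|\le1$ on $[0,1]$ and $F'<-1$ on an open interval $J\subset(0,1)$ of regular points. Likewise, there is $V\in\cS$ with $V([0,1])\subset J$ and $V'>M$ on an open subinterval of $(0,1)$. By Baire's theorem, this subinterval contains a point $x_0$ that is regular for all members of $\cS$. Put
\[
\Sigma=\overline{\{(U(x_0),U'(x_0)):U\in\cS\}}.
\]
This is a closed additive semigroup whose projection to the first axis is dense.

\medskip
\emph{Step 2. $\Sigma$ is a group.}
Suppose that $au+bv\ge0$ for all $(u,v)\in\Sigma$. The functions $V_\pm$ give $|a|/2\le A|b|$, and the functions $V$ and $F\circ V$ give $M|b|\le|a|$. Hence $a=b=0$. The convex cone generated by $\Sigma$ is therefore $\R^2$.

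Given $z\in\Sigma$, write $-z=\sum_i\lambda_iz_i$ with $z_i\in\Sigma$ and $\lambda_i\ge0$. By Dirichlet's theorem there are integers $q\ge2$ and $p_i\ge0$ for which all the numbers $|q\lambda_i-p_i|$ are as small as we wish. Then $(q-1)z+\sum_ip_iz_i\in\Sigma$ is arbitrarily close to $-z$. Thus $-z\in\Sigma$.

\medskip
\emph{Step 3. $\Sigma=\R^2$.}
A proper closed subgroup that spans $\R^2$ is either a lattice or a set of the form $\{(u,v):au+bv\in\Z\}$. We exclude both. Choose $g\in G$ and an open interval $I$ on which $g$ is $C^1$ and $g'\notin\Z$. By the chain rule and continuity, the map
\[
T(u,v)=(g(u),g'(u)v)
\]
sends $\Sigma\cap(I\times\R)$ into $\Sigma$. Fix $(u,v)\in\Sigma$ with $u\in I$.

If $\Sigma$ has the second form, then $b\ne0$, since the first projection is dense. Hence
\[
T(u,v+1/b)-T(u,v)=(0,g'(u)/b)\in\Sigma.
\]
This says that $g'(u)\in\Z$, which is false.

Suppose that $\Sigma$ is a lattice. It has no nonzero vertical vector, for otherwise its first projection would be cyclic. Let $(h,w)$ be a shortest nonzero vector of $\Sigma$ in the norm $\max\{N|h|,|w|/N\}$, and let $N\to\infty$. Minkowski's theorem gives $h=O(1/N)$. Since $h\ne0$ and $\Sigma$ is discrete, $|w|\to\infty$. Let $m$ be an integer nearest to $g'(u)$ and put $\delta=g'(u)-m$, so that $0<|\delta|\le1/2$. The vector
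\[
T(u+h,v+w)-T(u,v)-m(h,w)
=\bigl((\delta+o(1))h,\ (\delta+o(1))w\bigr)
\]
belongs to $\Sigma$. For large $N$ it is nonzero and shorter than $(h,w)$. This contradiction proves (i).

\medskip
\emph{Step 4. Approximation of constants in the Lipschitz norm.}
Let $\Omega$ be the set of values $U(x)$, where $U\in\cS$, the point $x\in(0,1)$ is regular for $U$, and $0<|U'(x)|<1/4$. The set $\Omega$ is open, and it is dense by (i). Thus $\Omega$ meets $c-\Omega$ for every real $c$, and we obtain a representation
\begin{equation}\label{eq:sum}
c=U(x)+V(y),\qquad U,V\in\cS,\quad x,y\in(0,1),
\end{equation}
with two values of this kind. Moving $x$ slightly represents all nearby constants with the same $U$, $V$ and $y$. By compactness there is $r>0$ such that every $c\in[-R,R]$ has a representation \eqref{eq:sum} in which $U$ and $V$ are $\frac14$-Lipschitz on $[x-r,x+r]$ and $[y-r,y+r]$, respectively.

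We claim that there is $M_0$ such that, for all $j\ge0$ and $c\in[-R,R]$, some $\kappa_{j,c}\in\cS$ satisfies
\begin{equation}\label{eq:flat}
|\kappa_{j,c}-c|\le r2^{-j},\qquad
\operatorname{Lip}\kappa_{j,c}\le M_02^{-j}
\qquad\text{on }[-R,R].
\end{equation}
For $j=0$, universality gives finitely many functions that serve for all $c$, and we take $M_0$ to be the largest of their Lipschitz constants. For the induction step, use \eqref{eq:sum} and put
\[
\kappa_{j+1,c}=U\circ\kappa_{j,x}+V\circ\kappa_{j,y}.
\]
Both bounds are multiplied by at most $\frac14+\frac14$. This proves the claim.

\medskip
\emph{Step 5. Short expressions.}
Choose $U\in\cS$ that is $C^1$ with $0<|U'|<1/4$ on an interval $I^*=[a-2\rho,a+2\rho]\subset[0,1]$. Put $I=[a-\rho,a+\rho]$. Finitely many translates of the interior of $U(I)$ cover $[-R,R]$. Replace the translation constants by the functions \eqref{eq:flat}, taken with a larger $R$ and a sufficiently large fixed $j$. We obtain $\Phi_1,\dots,\Phi_N\in\cS$ that are $\frac12$-Lipschitz on $I^*$ and, by the intermediate value theorem, satisfy
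\[
I\subset[-R,R]\subset\Phi_1(I)\cup\dots\cup\Phi_N(I).
\]
This is the covering property familiar from the blenders of Bonatti and D\'iaz \cite{BD}.

Given $c_0=c$, choose successively $i_j$ and $c_j\in I$ with $c_{j-1}=\Phi_{i_j}(c_j)$. Fix $\kappa\in\cS$ with $\kappa([-R,R])\subset I$, and consider
\[
\Phi_{i_1}\circ\dots\circ\Phi_{i_k}\circ\kappa.
\]
The initial value lies in $I$, within $2\rho$ of $c_k$. Each map at least halves the error, so all subsequent arguments lie in $I^*$. The result is within $2\rho\,2^{-k}\le2^{-k}$ of $c$, and the length is $O(k)$.
\end{proof}

\subsection*{The univariate case}

We next obtain subtraction and halving. The idea is negative feedback: addition computes a residual exactly, and an inexact device reduces it. A similar principle is used in analog-to-digital conversion with imperfect quantizers \cite{DDGV}.

\begin{theorem}\label{thm:half}
Under the assumptions of Theorem~\ref{thm:main}, the function $-t/2$ can be approximated on any fixed interval $[-R,R]$ within $2^{-k}$ by an expression of length $O(k^2)$.
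\end{theorem}

\begin{proof}
By Theorem~\ref{thm:constants}(i), there are $U\in\cS$ and $0<\rho\le1$ such that
\[
\bigl|t+2\bigl(U(x_0+t)-U(x_0)\bigr)\bigr|\le|t|/4
\qquad(|t|\le\rho).
\]
Using Theorem~\ref{thm:constants}(ii), approximate the constants $x_0$ and $-U(x_0)$ within a small fixed multiple of $2^{-j}$. For each $j\ge1$ this gives an expression $Q_j$ of length $O(j)$ with
\begin{equation}\label{eq:Q}
|t+2Q_j(t)|\le\rho2^{-j}\qquad(|t|\le\rho2^{-j+1}).
\end{equation}
By universality, choose $Q_0\in\cS$ with $|t+2Q_0(t)|\le\rho$ on $[-R,R]$. Define
\[
H_k=Q_k,\qquad
H_j=Q_j+H_{j+1}\circ(\iota+Q_j+Q_j)\quad(0\le j<k).
\]
Then $\iota+2H_j=(\iota+2H_{j+1})\circ(\iota+2Q_j)$. Hence \eqref{eq:Q} gives $|t+2H_0(t)|\le2^{-k}$ on $[-R,R]$. Since $H_{j+1}$ occurs only once in $H_j$,
\begin{equation}\label{eq:Hlength}
L(H_0)\le\sum_{j=0}^k\bigl(3L(Q_j)+4\bigr),
\end{equation}
which is $O(k^2)$.
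\end{proof}

Call a locally Lipschitz function on $\R$ \emph{cheap} if, on each fixed compact interval, it can be approximated within $2^{-k}$ by expressions of length at most $2^{o(k)}$. Call it \emph{very cheap} if length $k^{O(1)}$ suffices. The weaker notion will be needed in Section~\ref{sec:hyp}.

\begin{lemma}\label{lem:sub}
Let $H$ be a finite set of cheap functions and let $C>0$. Let $E$ be an expression of length at most $Ck$ with letters from $H$. Suppose that, for inputs from a set $K$, all numbers arising in the evaluation of $E$ lie in $[-C,C]$. Then $E$ can be approximated on $K$ within $2^{-k}$ by an expression in $G$ of length at most $2^{o(k)}$, uniformly in $E$. If the members of $H$ are very cheap, the length is $k^{O(1)}$.
\end{lemma}

\begin{proof}
Replace each letter by an approximation within $\eta$ on $[-C-1,C+1]$. Let $A\ge2$ bound the Lipschitz constants of the members of $H$ on this interval. The evaluation consists of $N\le2Ck+1$ steps, each of which is an addition or the application of a letter. While the largest error $e$ is at most $1$, a step increases it to at most $Ae+\eta$. It is therefore enough to take $\eta=A^{-N}2^{-k}=2^{-O(k)}$.
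\end{proof}

In particular, both classes are closed under addition and composition.

\begin{theorem}\label{thm:splines}
Let $G$ be a universal family of locally Lipschitz functions for which $1$, $t$ and $-t/2$ are cheap. Then every continuous piecewise polynomial with finitely many pieces is cheap. The same statement holds with ``very cheap'' in place of ``cheap''.
\end{theorem}

\begin{proof}
One argument proves both statements.

\medskip
\emph{Affine functions.}
The functions $-t$, $0$ and $t/2$ are cheap. For binary digits $b_j$, the recursion $H_{k+1}=0$, $H_j=(b_j\iota+H_{j+1})\circ(\iota/2)$ gives $H_1(t)=t\sum_{j\le k}b_j2^{-j}$. By Lemma~\ref{lem:sub}, the function $\lambda t$ is cheap for every $\lambda\in[0,1]$. Hence all affine functions are cheap.

\medskip
\emph{The absolute value.}
Take a non-affine letter $g$ and a point $p$ at which it is differentiable. Put $D(t)=g(p+t)-g(p)-g'(p)t$. Let $\tau$ maximize $|D|$ on a symmetric interval on which $D$ is not identically zero. The cheap function $\gamma(t)=D(\tau t)/D(\tau)$ satisfies
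\[
\gamma(t)=o(t)\quad(t\to0),\qquad\gamma(1)=1,\qquad|\gamma|\le1\ \text{on }[-1,1].
\]
Let $F\in\cS$ be sufficiently close to $\min\{1,(2t)_+\}$ on $[-2,2]$. Then the cheap function $\Phi=\gamma\circ(F-F(0))$ maps each of the intervals $[-2,2]$ and $[\frac12,2]$ into itself. Since $F$ is locally Lipschitz, there is $\eta\in(0,1)$ with $|\Phi(t)|\le|t|/2$ for $|t|\le\eta$.

Choose $P\in\cS$ that maps $[-1,1]$ into $[-2,2]$, maps $[-1,\frac12]$ into $[-\eta,\eta]$, and maps $[\frac34,1]$ into $[\frac12,2]$. For $k\ge10$ put $a=\frac1{16}\Phi^{\circ k}\circ P$. Then
\[
|a|\le\tfrac18\ \text{on }[-1,1],\qquad
|a|\le2^{-k}\ \text{on }[-1,\tfrac12],\qquad
a\ge\tfrac1{32}\ \text{on }[\tfrac34,1].
\]
Define
\[
S(t)=a(t)+a(-t),\qquad T(t)=t-a(t)+a(-t).
\]
On $[-1,1]$ we have
\begin{equation}\label{eq:abs}
|T(t)|\le0.98,\qquad\bigl|\,|t|-S(t)-|T(t)|\,\bigr|\le4\cdot2^{-k}.
\end{equation}
By symmetry it is enough to check this for $t\ge0$. If $t\le\frac12$, then $|a(\pm t)|\le2^{-k}$. If $t\ge\frac12$, then $0<T(t)\le\frac{31}{32}+2^{-k}$ and $t-S(t)-T(t)=-2a(-t)$.

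Put $\lambda=0.99$. By Lemma~\ref{lem:sub}, take expressions $\widetilde S$ and $\widetilde T$ within $2^{-k}$ of $S$ and $T/\lambda$ on $[-1,1]$. Take also an expression $M$ within $2^{-k}$ of $\lambda t$ on $[-2,2]$. Note that $\widetilde T$ maps $[-1,1]$ into itself. Starting from a fixed $A_0\in\cS$ within $1$ of $|t|$ on $[-1,1]$, set
\[
A_{j+1}=\widetilde S+M\circ A_j\circ\widetilde T.
\]
Let $e_j$ be the distance from $A_j$ to $|t|$ on $[-1,1]$. By \eqref{eq:abs} and induction,
\[
e_{j+1}\le\lambda e_j+7\cdot2^{-k}\le1.
\]
After $O(k)$ steps the error is $O(2^{-k})$. Each step adds one copy of each of $\widetilde S$, $M$ and $\widetilde T$. Rescaling the interval, we conclude that $|t|$ is cheap.

\medskip
\emph{Polynomials.}
The tent function $\Lambda(t)=(1-|2t-1|)_+$ is now cheap. As in Yarotsky \cite{Yarotsky}, we use the identity
\[
t-t^2=\sum_{j\ge1}4^{-j}\Lambda^{\circ j}(t)\qquad(0\le t\le1).
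\]
Its partial sums satisfy $H_{j+1}=\frac14(\iota+H_j)\circ\Lambda$. Substituting $|t|/R$ and applying Lemma~\ref{lem:sub}, we see that $t^2$ is cheap. The identity $4uv=(u+v)^2-(u-v)^2$ gives products. Finally, a continuous piecewise polynomial with finitely many pieces is a polynomial in $t$ and finitely many functions $(t-c)_+$.
\end{proof}

\subsection*{The multivariate case}

To reach the entropy bound we must spend only a bounded number of symbols per stored bit, although every accurate operation has unbounded cost. We store the bits in a binary tree, most of whose nodes need very little accuracy. The tree is an analog version of Shannon's expansion of a Boolean function \cite{Shannon}. The distribution of bits among scales follows the classical entropy estimates \cite{KT,BS}.

\begin{theorem}\label{thm:rates}
Let $G$ be a universal family of locally Lipschitz functions for which $1$, $t$ and $-t/2$ are cheap. Then $G$ is optimal.
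\end{theorem}

\begin{proof}
There are at most $C^{L+1}$ expressions of length at most $L$. On the other hand, let $\varphi$ be a smooth bump supported in the open unit cube. For a small $c>0$ and all $m$, the ball $\mathcal F$ contains the $2^{m^n}$ functions
\[
cm^{-s}\sum_{\lambda\in\{0,\dots,m-1\}^n}\pm\varphi(mx-\lambda).
\]
Their mutual distances are of order $m^{-s}$. This gives the lower bound in \eqref{eq:optimal}.

For the upper bound, fix $\nu\in(0,1)$, to be specified later, and put
\[
\sigma(t)=\min\{1,(2t-\tfrac12)_+\}.
\]
This function equals $0$ for $t\le\frac14$ and $1$ for $t\ge\frac34$.

\medskip
\emph{Step 1. Tables.}
Let $M_h$ be the set of midpoints of the dyadic subintervals of $[0,1]$ of length $2^{-h}$. Put $\tau_h=2^{-h-3}(1+2^{-h})$. For each $A\subset M_h$ we construct an expression $T_A$ that maps $[-1,2]$ into $[-1,3]$ and satisfies
\begin{equation}\label{eq:table}
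|T_A(t)-\mathbf 1_A(a)|\le\tfrac18
\qquad\text{if }a\in M_h\text{ and }|t-a|\le\tau_h.
\end{equation}
For nonempty $A$ we shall have
\begin{equation}\label{eq:tablelength}
L(T_A)\le C|A|^{1-\nu}2^{\nu h}.
\end{equation}

If $A$ is empty or $h=0$, use a fixed approximation of $0$ or $1$. Otherwise note that $\Lambda$ maps each half of $M_h$ bijectively onto $M_{h-1}$, and put
\[
A_0=\Lambda(A\cap[0,\tfrac12]),\qquad A_1=\Lambda(A\cap[\tfrac12,1]).
\]
On $[-1,2]$, choose an expression $\widetilde\Lambda$ within $4^{-h-1}$ of $\Lambda$. Choose expressions $D_0$ and $D_1$ within $\frac18$ of $1-\sigma^{\circ(h+1)}$ and $\sigma^{\circ(h+1)}$. By Theorem~\ref{thm:splines} and Lemma~\ref{lem:sub}, all three can be taken of length $O(2^{\nu h})$. Fix $Z\in\cS$ within $\frac1{16}$ of $\sigma(t-1)$ on $[-2,5]$, and define
\[
T_A=Z\circ(T_{A_0}\circ\widetilde\Lambda+D_0)+Z\circ(T_{A_1}\circ\widetilde\Lambda+D_1).
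\]
The condition on the range follows by induction.

Suppose that $a\in M_h$ and $|t-a|\le\tau_h$. Then
\[
|\widetilde\Lambda(t)-\Lambda(a)|\le2\tau_h+4^{-h-1}=\tau_{h-1}.
\]
Also $|t-\frac12|\ge2^{-h-2}$, so $\sigma^{\circ(h+1)}(t)$ is $0$ if $a<\frac12$ and $1$ if $a>\frac12$. Thus each argument of $Z$ is within $\frac14$ of $0$, $1$ or $2$. It is near $2$ exactly when $a$ belongs to $A$ and lies in the corresponding half. This proves \eqref{eq:table}.

At height $i$ the recursion involves at most $\min\{|A|,2^{h-i}\}$ nonempty sets. Hence
\[
L(T_A)\le C\sum_{i=0}^h\min\{|A|,2^{h-i}\}\,2^{\nu i}.
\]
Summing the two geometric progressions gives \eqref{eq:tablelength}.

\medskip
\emph{Step 2. Sums of B-splines.}
Fix an even integer $r>s+1$. Let $b$ be the centered cardinal B-spline of order $r$, and put $B(x)=\prod_ib(x_i)$. The function $b$ is even and supported in $[-r/2,r/2]$. The integer translates of $B$ are nonnegative and sum to $1$. At level $j\ge0$ we consider only those $\lambda\in\Z^n$ for which $B(2^jx-\lambda)$ is not identically zero on $[0,1]^n$.

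Let $A$ be a nonempty set of such indices, and let $j=O(k)$. We claim that
\[
f_A(x)=\sum_{\lambda\in A}B(2^jx-\lambda)
\]
can be approximated within $2^{-k}$ by an expression of length at most
\begin{equation}\label{eq:block}
C|A|^{1-\nu}2^{\nu jn}+2^{o(k)}.
\end{equation}

After splitting $A$ into $(2r)^n$ parts, we may assume that its members have the form $\lambda_i=e_i+2r(\mu_i-1)$, with $\mu\in\Z^n$ and fixed $e_i\in\{0,\dots,2r-1\}$. Write $d(t)=\operatorname{dist}(t,\Z)$ and $h=n(j+2)$, and put
\[
y_i=1+\frac{2^jx_i-e_i}{2r},\qquad z_i=y_i+\tfrac14-d\bigl(y_i+\tfrac14\bigr),
\]
\[
W(x)=\prod_{i=1}^nb\bigl(2r\,d(y_i)\bigr),\qquad
\alpha(x)=2^{-h-1}+\sum_{i=1}^n2^{-i(j+2)}z_i.
\]
On the cube, $-\frac14\le z_i\le2^{j+2}-1$ and $-\frac12\le\alpha\le1$. If $W(x)=0$, then $f_A(x)=0$. If $W(x)\ne0$, then $y$ is within $\frac14$, in each coordinate, of a unique $\mu\in\Z^n$. In this case $z=\mu$ and $W(x)=B(2^jx-\lambda)$ for the corresponding $\lambda$. Moreover, $\alpha(x)$ is a point of $M_h$ that determines $\lambda$. We may thus regard $A$ as a subset of $M_h$.

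We have $d(y)=\frac12\Lambda^{\circ(j+3)}(2^{-j-2}y)$ for $0\le y\le2^{j+2}$. Working with the bounded quantities $2^{-j-2}y_i$ and $2^{-j-2}z_i$, we can therefore write $W$ and $\alpha$ as expressions of length $O(j+1)$ in finitely many cheap functions, with bounded intermediate values. Lemma~\ref{lem:sub} applies to both. If $\widetilde\alpha$ is within $2^{-h-3}$ of $\alpha$, then \eqref{eq:table} gives the exact identity
\[
f_A(x)=\bigl(\sigma(T_A(\widetilde\alpha(x)))+W(x)-1\bigr)_+ .
\]
Now replace $\sigma$, $W$ and $(t-1)_+$ by approximations within $2^{-k}/3$. The table occurs only once, so \eqref{eq:block} follows from \eqref{eq:tablelength}.

\medskip
\emph{Step 3. Quantization.}
The ball $\mathcal F$ is bounded in $B^s_{p,\infty}$ for some finite $p\ge1$ with $sp>n$. Choose $\nu$ so that $sp(1-\nu)>n$. By the B-spline decomposition of DeVore and Popov \cite[Section~5]{DP}, every $f\in\mathcal F$ can be written on the cube as
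\begin{equation}\label{eq:DP}
f(x)=\sum_{j\ge0}\sum_\lambda c_{j\lambda}B(2^jx-\lambda),
\qquad
\sum_\lambda|c_{j\lambda}|^p\le C2^{-j(sp-n)}.
\end{equation}
Level $j$ has uniform norm $O(2^{-j(s-n/p)})$. Given a large integer $J$, we may therefore discard all levels $j>C_1J$, for a suitable $C_1$, with error $O(2^{-Js})$.

Let $\delta_j$ be the largest power of $2$ not exceeding $2^{-Js}(1+|j-J|)^{-2}$. Round each remaining coefficient towards zero to a multiple of $\delta_j$. The total error is at most $\sum_j\delta_j=O(2^{-Js})$.

For $m\ge0$, let $A^\pm_{j,m}$ be the set of $\lambda$ such that $c_{j\lambda}$ has sign $\pm$ and the binary digit of $|c_{j\lambda}|$ of weight $2^m\delta_j$ is $1$. The rounded function is
\begin{equation}\label{eq:rounded}
\sum_{j,m}2^m\delta_j\bigl(f_{A^+_{j,m}}-f_{A^-_{j,m}}\bigr).
\end{equation}
Only $O(J^2)$ of the sets are nonempty, and for these $2^m\delta_j\le C$. By \eqref{eq:DP},
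\[
|A^\pm_{j,m}|\le C2^{jn}X_{j,m}^p,\qquad
X_{j,m}=\min\bigl\{1,\ 2^{(J-j)s-m}(1+|j-J|)^2\bigr\}.
\]
Approximate each term of \eqref{eq:rounded} within $2^{-Js}/J^2$, using Step~2 for the spline sum and Lemma~\ref{lem:sub} for the scalar factor. The total length is at most
\[
C\sum_j2^{jn}\sum_{m\ge0}X_{j,m}^{p(1-\nu)}+J^22^{o(J)}.
\]
For $j\le J$ the inner sum is $O(1+J-j)$. For $j>J$ it is
\[
O\bigl(2^{-(j-J)sp(1-\nu)}(1+j-J)^{2p}\bigr).
\]
Since $sp(1-\nu)>n$, the length is $O(2^{Jn})$. The error is $O(2^{-Js})$, which proves the upper bound in \eqref{eq:optimal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorems~\ref{thm:constants} and~\ref{thm:half}, the functions $1$, $t$ and $-t/2$ are very cheap. Hence $G$ is optimal by Theorem~\ref{thm:rates}, and $t^2$ is very cheap by Theorem~\ref{thm:splines}.

By Bernstein's theorem, a real analytic function on the cube is within $2^{-k}$ of a polynomial $P$ of degree $O(k)$. Since $P$ is bounded on the cube, the absolute values of its coefficients have sum at most $2^m$, where $m=O(k)$. We may assume that the coefficients have $O(k)$ binary digits. Compute each monomial by a balanced tree of products, using $4uv=(u+v)^2-(u-v)^2$. This takes length $O(k^2)$ in the letters $1$, $t$, $-t/2$, $t^2$. Then form $2^{-m}P$ and double it $m$ times. The length is $O(k^{n+2})$ and all intermediate values are bounded, so Lemma~\ref{lem:sub} applies with $k^{n+2}$ in place of $k$. None of the exponents in these estimates depends on $G$ or on the target function.
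\end{proof}

\section{Some remarks}\label{sec:remarks}

\begin{remark}
The class generated by $1-t/2$ contains $1$, $t$ and $-t/2$ \cite{Ismailov}. Theorem~\ref{thm:rates} therefore shows that Ismailov's pair $\{g_1,1-t/2\}$ is optimal whenever $g_1$ is non-affine and locally Lipschitz. His single generator is Lipschitz and has third iterate $1-t/2$, so it is optimal too.
\end{remark}

\begin{remark}
A simple family with no exact subtraction or halving is
\[
G=\{t,\ 1,\ \cos t,\ \cos\sqrt2\,t\}.
\]
Each member of $\cS$ is the sum of a bounded function and $mt$, where $m$ is a nonnegative integer. Nevertheless $G$ is universal, and hence optimal by Theorem~\ref{thm:main}.

To see this, let $\overline\cS$ be the closure of $\cS$ under locally uniform convergence. It is closed under addition and composition. The positive integers are dense modulo $2\pi$, so $\overline\cS$ contains $\cos(mt+c)$ for every real $c$. Adding such functions gives arbitrary amplitudes. Thus $\overline\cS$ contains all continuous functions of period $2\pi$, and likewise all those of period $\sqrt2\,\pi$. On $[-2,2]$ the functions $\pm t^2/4$ agree with $2\pi$-periodic ones. Hence $\overline\cS$ contains $uv$ whenever $u$ and $v$ have these two periods and are bounded by $1$. Sums of such products form an algebra that contains the constants and separates points. The Stone--Weierstrass theorem now applies.
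\end{remark}

\begin{remark}
We have not tried to minimize $\beta$, and we do not determine the exact order of length for analytic functions. We also do not know whether Theorem~\ref{thm:main} holds for locally Lipschitz families in which some derivative is non-integer on a set of positive measure. The proof of Theorem~\ref{thm:constants} uses the continuity of derivatives on intervals.
\end{remark}

\section{Can the hypotheses be removed?}\label{sec:hyp}

Theorem~\ref{thm:main} excludes families with integer slopes and assumes that the identity is a letter. Neither hypothesis can simply be dropped. In this section we show what can replace them.

\subsection*{Integer slopes}

Suppose that every letter is piecewise linear, with finitely many pieces and integer slopes. List all the pieces as $m_it+\beta_i$, and put
\[
\Gamma_N=\Bigl\{\sum_in_i\beta_i:\ n_i\in\Z,\ |n_i|\le N\Bigr\}.
\]
Let $N(\eps)$ be the least positive integer $N$ such that every point of $[0,1]$ is within $\eps$ of $\Gamma_N$.

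\begin{theorem}\label{thm:integer}
Let $G$ be a universal family of this kind that contains $\iota$. Then $G$ is optimal if and only if
\begin{equation}\label{eq:dioph}
\log N(\eps)=O(\eps^{-\nu})\qquad\text{for every }\nu>0.
\end{equation}
\end{theorem}

\begin{proof}
An addition, or the application of a letter, takes values in $\Gamma_N$ to a value in $\Gamma_{CN}$. So, with a larger $C$, the value at $0$ of an expression of length $L$ belongs to $\Gamma_{C^{L+1}}$. To approximate all constants in $[0,1]$ within $\eps$ one therefore needs length at least $c\log N(\eps)-1$. These constants lie in a ball of any given smoothness. Hence \eqref{eq:dioph} is necessary.

For the converse, let $\mathcal E$ be the class of functions that coincide on each compact interval with a member of $\cS$. It is closed under addition and composition. Some member of $\cS$ has a negative integer slope on an open interval $I$. Adding copies of $\iota$, we obtain $Q\in\cS$ with $Q(t)=b-t$ on $I$. Given a compact interval, choose $S\in\cS$ such that $t+S(t)\in I$ on it. Then
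\[
S(t)+Q(t+S(t))=b-t
\]
on that interval. Thus $b-t\in\mathcal E$. It follows that $b=(b-t)+t$ and $-t=b-(t+b)$ belong to $\mathcal E$. If $S$ takes values in an interval on which a letter $g$ equals $m_it+\beta_i$, then $g\circ S-m_iS=\beta_i$. Hence $\pm\beta_i\in\mathcal E$.

Multiplication by a positive integer $m$ is an expression in $\iota$ of length $O(\log(2m))$. Condition \eqref{eq:dioph} therefore implies that constants are cheap, uniformly on bounded sets.

It remains to treat $-t/2$. Some letter $g$ has a corner at a point $p$. If $m$ is its slope to the left of $p$, then for a suitable sign and some integer $d\ge1$,
\[
\gamma(t):=\pm\bigl(g(p+t)-g(p)-mt\bigr)=d\,t_+
\]
near zero. For small $h>0$ put
\[
\Theta(t)=\sum_{i=-4}^{3}\Bigl[\gamma(t-ih)-\gamma\Bigl(t-ih-\frac h{2d}\Bigr)\Bigr].
\]
On $[-4h,4h]$ this function is nondecreasing and agrees with $2h+t/2$ at the multiples of $h$. Hence $|t+2(2h-\Theta(t))|\le h$ there.

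Take $4h=\rho2^{-j+1}$ with a small fixed $\rho$. The formula for $2h-\Theta$ involves a bounded number of constants. Approximating them within a small multiple of $h$, we obtain expressions $Q_j$ of length at most $2^{o(j)}$ that satisfy \eqref{eq:Q}. The recursion in the proof of Theorem~\ref{thm:half}, together with \eqref{eq:Hlength}, shows that $-t/2$ is cheap. Theorem~\ref{thm:rates} completes the proof.
\end{proof}

\begin{corollary}
Let $\xi$ be irrational, and let $q_j$ be the denominators of its continued fraction convergents. The family $\{t,-t,|t|,1,\xi\}$ is universal. It is optimal if and only if $\log q_{j+1}=O(q_j^\nu)$ for every $\nu>0$. For suitable $\xi$, the length needed to approximate the constants in $[0,1]$ exceeds any prescribed function of $\eps$ along a sequence $\eps\to0$.
\end{corollary}

\begin{proof}
The closure of $\cS$ contains all constants and the function $t+|t|=2t_+$. Staircases like $\Theta$, with more steps, show that it contains $t/2$, and hence $1-t/2$. Universality follows from the theorem of \cite{Ismailov} quoted in the introduction.

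Let $p_j/q_j$ be the convergents, so that $|\xi-p_j/q_j|<1/(q_jq_{j+1})$. The first $q_j$ multiples of $\xi$ are $(2/q_j)$-dense modulo $1$. Thus $N(\eps)\le Cq_{j+1}$ when $2/q_{j+1}\le\eps<2/q_j$. On the other hand, if $N\le q_{j+1}/4$, then $\Gamma_N$ lies within $1/(4q_j)$ of $q_j^{-1}\Z$. Therefore $N(1/(5q_j))>q_{j+1}/4$. These two bounds give the criterion. The last assertion follows by letting $q_j$ grow fast enough.
\end{proof}

\subsection*{Families without the identity}

\begin{theorem}\label{thm:noidentity}
Let $G$ be a universal family of $C^1$ functions with no common critical point. Then $G$ is optimal.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:constants} applies, so constants are cheap. Let $x_0$ be the point given by that theorem.

We first show that if $F$ is cheap, then so is $-F/2$. Fix $R$ and $\theta\in(0,\frac12)$. Choose $U\in\cS$ with $|1+2U'(x_0)|<\theta$. There is $\rho>0$ such that the map
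\begin{equation}\label{eq:iter}
y\longmapsto y+U\bigl(x_0+F(t)+y+y\bigr)-U(x_0)
\end{equation}
multiplies the distance from $y$ to $-F(t)/2$ by at most $\theta$, whenever this distance is at most $\rho$. Start with $Y_0\in\cS$ within $\rho$ of $-F/2$ on $[-R,R]$. Define $Y_{j+1}$ by substituting $Y_j$ for $y$ in \eqref{eq:iter}, with $F$ and the two constants replaced by approximations within $2^{-k}$. For large $k$, the errors and lengths satisfy
\[
e_{j+1}\le\theta e_j+C2^{-k},\qquad L_{j+1}\le3L_j+2^{o(k)}.
\]
After $\lceil k/\log_2(1/\theta)\rceil$ steps the error is $O(2^{-k})$, and the length is at most
\[
3^{k/\log_2(1/\theta)}\,2^{o(k)}.
\]
Since $\theta$ is arbitrary, $-F/2$ is cheap.

Let $\mathcal V$ be the closure of the set of cheap $C^1$ functions under locally uniform convergence of functions and first derivatives. By what we have proved, it is a real vector space. It contains $\cS$ and the constants, and is closed under composition. Consider the set of $P\in C^1(\R)$ such that $P\circ F\in\mathcal V$ for all $F\in\mathcal V$. This is a closed vector space that contains $G$ and the affine functions and is invariant under affine substitutions. We now argue as in \cite{LLPS}. The space contains a smooth mollification $P$ of a non-affine letter, with $P''(b)\ne0$ for some $b$. It therefore contains
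\[
\lim_{a\to0}a^{-2}\bigl(P(b+at)-P(b)-P'(b)at\bigr)=\tfrac12P''(b)t^2.
\]
Hence $\mathcal V$ is an algebra.

Nachbin's theorem \cite{Nachbin} states that a subalgebra of $C^1(\R)$ is dense in this topology if it contains the constants, separates points, and has no common critical point. Thus $\mathcal V=C^1(\R)$.

Given $R$ and $\theta$, we can now choose a cheap $F$ with $|F'-1|\le\theta/4$ on $[-R-1,R+1]$. Choose also $U\in\cS$ with $|U'(x_0)+1|<\theta/4$. For $|t|\le R$ and $y$ sufficiently close to $t$, the map
\[
y\longmapsto y+U\bigl(x_0+F(y)-F(t)\bigr)-U(x_0)
\]
multiplies $|y-t|$ by at most $\theta$. It uses $y$ twice, and both $F$ and $-F$ are cheap. The estimates following \eqref{eq:iter} show that $\iota$ is cheap. Consequently $-t/2$ is cheap, and Theorem~\ref{thm:rates} applies.
\end{proof}

\begin{corollary}
Let $g\in C^1(\R)$ have no critical points. If $g$ alone generates a dense class under addition and composition, then $\{g\}$ is optimal.
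\end{corollary}

\begin{remark}
The condition on critical points in Theorem~\ref{thm:noidentity} cannot be omitted. Let $\phi$ be a strictly increasing $C^1$ function with $\phi(0)=\phi'(0)=0$ and $\phi(t)=t$ for $|t|\ge1$. Take $G=\{1,\phi,-\phi/2\}$. For $F\in\cS$, a given compact set, and a large integer $m$, we have
\[
-\tfrac12\phi(F+2m)+m+1=1-F/2
\]
on that set. Hence $\cS$ reproduces on compact sets all functions $U\circ\phi$ with $U$ generated by $\phi$ and $1-t/2$. Since $\phi$ is a homeomorphism, $G$ is universal by \cite{Ismailov}.

However, every expression $E$ of length $L$ satisfies $|E(t)-E(0)|\le C^{L+1}|\phi(t)|$. If $E$ is within $\eps$ of the identity on $[0,1]$, then $\eps\le C^{L+1}\phi(3\eps)$. By making $\phi$ flat enough at zero, we can force $L$ to grow as fast as we wish.
\end{remark}

\end{document}
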